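\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MA}{\mathcal{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\rad}{\mathrm{rad}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}

\begin{document}

\title[Almost-Everywhere Rates for the Cutoff Approximation]{Almost-Everywhere Rates for the Cutoff Approximation of Brenier Maps: Exact Order for One Lipschitz Density and a Counterexample with Continuous Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how quickly the Brenier map converges at individual points when a target measure with unbounded support is replaced by its normalized restriction to a ball of radius $R$. The dimension is at least two, the source density is bounded above and below on a convex body, and the target has a density and a finite second moment. For radially symmetric data, Turnquist bounded the pointwise error by a multiple of the discarded mass $\eps(R)$. Without symmetry, almost-everywhere convergence was obtained with no rate. We show that if one of the two densities is locally Lipschitz, then at almost every point the error is $O(\eps(R))$ and is not $o(\eps(R))$, however rough the other density is. We then construct continuous densities, with ratios to the uniform and Gaussian densities arbitrarily close to one, for which the error divided by $\eps(R)$ is unbounded at almost every point. For all data in our class, this quotient is $o(\log^{2+\eta}(1/\eps(R)))$ almost everywhere, for every $\eta>0$.
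\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}

This manuscript concerns the cutoff approximation of an optimal transport problem whose target has unbounded support. We ask how far the pointwise rate known for radial data extends to general data, and we answer with a matching pair of bounds and a counterexample.

\subsection{The Monge Problem and Its Cutoff Approximation}

We use the cost $c(x,y)=\frac12|x-y|^2$ and work in the setting of Turnquist~\cite[Section 4]{Tur}, without assuming any moment beyond the second.

\begin{hypothesis}\label{hyp:main}
The dimension is $n\geq2$. The source probability measure $\mu$ is supported on a compact convex set $\Omega\subset\R^n$ with nonempty interior, where its density satisfies $0<m\leq f_\mu\leq M<\infty$. The target probability measure $\nu$ has a density $f_\nu$, a finite second moment, and unbounded support.
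\end{hypothesis}

Writing $B_R=B_R(0)$, we define the discarded mass and the cutoff measure by
\[
\eps(R):=1-\nu(B_R),\qquad \nu_R:=\frac{\nu|_{B_R}}{\nu(B_R)}.
\]
The function $\eps$ is positive, continuous and non-increasing, and we always take $R$ so large that $\eps(R)\leq1/2$. By Brenier's theorem~\cite{Bre}, the optimal maps from $\mu$ to $\nu$ and to $\nu_R$ are gradients $T_\mu=\nabla\phi_\mu$ and $T_{\mu;R}=\nabla\phi_{\mu;R}$ of convex functions. We take these potentials lower semicontinuous, equal to $+\infty$ outside $\Omega$, and with zero integral over a fixed closed ball $K_0\subset\operatorname{int}\Omega$. Their Legendre transforms $\phi_\nu$ and $\phi_{\nu;R}$ are the potentials of the inverse problems, with maps $T_\nu$ and $T_{\nu;R}$. Where a potential is not differentiable, its map may take any value in the subdifferential. Our results hold for every such choice.

\subsection{The Question of Pointwise Rates}

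For radially symmetric measures, under bounds and positivity assumptions on the densities, \cite[Section 3]{Tur} gives pointwise errors of order $\eps(R)$. Without symmetry, \cite[Section 4]{Tur} proves that $T_{\mu;R}\to T_\mu$ almost everywhere when $\nu$ has sufficiently many moments, and obtains no pointwise rate for the maps. Under Hypothesis~\ref{hyp:main} we prove the following.

\begin{enumerate}
\item If $f_\mu$ or $f_\nu$ is locally Lipschitz, then
\[
0<\limsup_{R\to\infty}\frac{|T_{\mu;R}(x)-T_\mu(x)|}{\eps(R)}<\infty\qquad\text{for a.e. }x\in\Omega
\]
(Theorem~\ref{thm:exact}). This covers a uniform source with any target density, and a log-concave target with any source density, allowed by Hypothesis~\ref{hyp:main}. The radial rate thus holds for all such data and can be improved for none of them.
\item There are continuous densities, arbitrarily close in ratio to the uniform density on the unit ball and to the Gaussian density, for which this limit superior is $+\infty$ for a.e.\ $x$ (Theorem~\ref{thm:counter}).
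\item The error is always $o\big(\eps(R)\log^{2+\eta}(1/\eps(R))\big)$ for a.e.\ $x$ and every $\eta>0$ (Theorem~\ref{thm:log}).
\end{enumerate}

\subsection{Discussion on Quantitative Stability Bounds}

Most stability results for rough targets control an integral norm. The analysis in~\cite{Tur} rests on Delalande and M\'erigot~\cite{DM}, whose theorem gives the $L^2$ error $O(R^{-p(p-1)/(6p+16n)})$ when $\nu$ has a moment of order $p>n$ with $p\geq4$. For bounded targets, the sharp $L^2$ exponents are now known to be $1/4$ in $W_1$ for bounded source densities~\cite{Mer,Let}, and $1/3$ in $W_2$ for uniform or log-concave sources on a convex body~\cite{OAI,LM}. Improved bounds for targets with finitely many moments appear in Ruan~\cite{Ruan} and Wang and Wang~\cite{WW}, and a H\"older bound in total variation appears in~\cite{MDC}. For the maps, these estimates give a fractional power of the size of the perturbation, and they do not identify the order of the error at a point.

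The closest pointwise result we know is due to Caja-Lopez, Delgadino and Kitagawa~\cite[Theorem 1.3]{CDK}. They prove Lipschitz stability of the map in a H\"older norm when both densities are H\"older continuous and bounded below on bounded, uniformly convex $C^{2,\beta}$ domains. In that setting the potentials are $C^{2,\alpha}$ and the linearized equation is uniformly elliptic. In Theorem~\ref{thm:exact}, by contrast, the map may be discontinuous and the target density need not be bounded above or below on any open set. The lower bounds in~\cite{Let,OAI,WW} use families of pairs of targets to limit an $L^2$ exponent, whereas Theorem~\ref{thm:counter} concerns a single problem and almost every point.

\subsection{Discussion on the Methods}

We use several known ideas. Controlling a map by a Fenchel gap goes back to Ambrosio, see Gigli~\cite{Gig}, and its combination with averaged second-order bounds for convex functions is used in~\cite{Mer,WW}. Our truncation of level sets follows the theory of elliptic equations with measure data~\cite{BG}. The iteration in Section~\ref{sec:lipschitz} is of the kind used for partial regularity in~\cite{DPF,GO}. Here it is applied to the difference of two potentials, neither of which need be smooth near the point. Linearization of the transport problem appears in Loeper~\cite{Loe}, and in divergence form in~\cite{CDK}. The counterexample uses laminates from homogenization theory~\cite{Tar} and the logarithmic divergence of the $L^1$ norm of a singular kernel. The latter is the mechanism of Kolmogorov's divergent Fourier series; see also~\cite{CFM} for counterexamples to $L^1$ estimates built from laminates.

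\subsection{Outline of Manuscript}

Section~\ref{sec:definitions} collects background and proves integral estimates in the interior of $\Omega$. Section~\ref{sec:lipschitz} establishes the exact rate when one density is Lipschitz. Section~\ref{sec:general} treats the general case, with the logarithmic bound followed by the counterexample. Section~\ref{sec:conclusion} summarizes the results and states what remains open.

\section{Definitions and Preliminary Estimates}\label{sec:definitions}

In Section~\ref{sec:background} we recall facts about convex functions. In Section~\ref{sec:levelset} we estimate the difference of two convex functions, and in Section~\ref{sec:integral} we apply the estimate to the cutoff problem.

\subsection{Theoretical Background}\label{sec:background}

\begin{definition}
A point $x$ is a regular point of a convex function $\phi$ if there is a positive definite matrix $H$, called the Hessian at $x$, such that
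\[
\phi(x+z)=\phi(x)+\nabla\phi(x)\cdot z+\tfrac12Hz\cdot z+o(|z|^2)
\]
and the distributional Hessian satisfies $|D^2\phi-H\,dx|(B_r(x))=o(r^n)$.
\end{definition}

The next statement combines Aleksandrov's theorem~\cite[Section 6.4]{EG} with McCann's Jacobian equation and inverse function theorem~\cite[Section 4 and Appendix]{McC}.

\begin{theorem}\label{thm:regular}
Under Hypothesis~\ref{hyp:main}, for a.e.\ $x\in\Omega$, the point $x$ is regular for $\phi_\mu$, the point $y=T_\mu(x)$ is regular for $\phi_\nu$, $T_\nu(y)=x$, and the two Hessians are inverse to each other.
\end{theorem}

For a convex function $\psi$ and a weight $f\geq0$, we write $\MA_f\psi(E):=\int_{\partial\psi(E)}f\,dx$, and $\MA:=\MA_1$. Equivalently, $\MA_f\psi$ is the pushforward of $f\,dx$ by $\nabla\psi^*$. For continuous $f$, this measure is weakly continuous under locally uniform convergence of $f$ and $\psi$. Also, $\MA(\psi+\psi')\geq\MA\psi$ for convex $\psi'$; see~\cite[Chapter 2]{Fig}.

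Throughout, $q(y):=|y|^2/2$. If $\psi$ is convex and $|\psi-q|\leq\delta$ on $B_r$, then
\begin{equation}\label{eq:close}
x\in\partial\psi(y),\quad\min\{|x|,|y|\}<r-2\sqrt\delta\quad\Longrightarrow\quad|x-y|\leq2\sqrt\delta .
\end{equation}
If $y$ satisfies the restriction, use the subgradient inequality at distance $2\sqrt\delta$ from $y$. If $x$ does, compare the values of $z\mapsto\psi(z)-x\cdot z$ at $x$ and on a sphere about $x$ of radius slightly larger than $2\sqrt\delta$. This also shows that such an $x$ is a subgradient at some point.

\subsection{A Level Set Estimate for Two Convex Functions}\label{sec:levelset}

Let $K$ be a convex body, and let $\phi_0,\phi_1$ be convex functions that are $L$-Lipschitz on $K+B_{2d}$. We set
\[
T_i=\nabla\phi_i,\qquad u=\phi_0-\phi_1,\qquad w=\phi_1^*-\phi_0^* .
\]
In our applications both Legendre transforms are finite on $T_0(K)\cup T_1(K)$. The Fenchel inequality gives
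\begin{equation}\label{eq:order}
w(T_1x)\leq u(x)\leq w(T_0x),
\end{equation}
since, for instance, $u(x)-w(T_1x)=\phi_0(x)+\phi_0^*(T_1x)-x\cdot T_1x$. We define
\[
D(x):=w(T_0x)-w(T_1x),\qquad\Phi_K(t):=\big|\{x\in K:w(T_1x)<t<w(T_0x)\}\big|,
\]
so that $\int_KD=\int_\R\Phi_K$. Finally, let
\[
\Delta_h\phi_0(x):=h^{-2}\sum_{i=1}^n\big(\phi_0(x+he_i)+\phi_0(x-he_i)-2\phi_0(x)\big)\geq0 .
\]

\begin{lemma}\label{lem:level}
Suppose that $\Phi_K\leq F$ for some $F>0$. For $c\in\R$, $t>0$, $0<h\leq d$ and measurable $S\subset K\cap\{|u-c|\leq t\}$, we have
\begin{equation}\label{eq:basic}
\int_S|\nabla u|\leq4F\Big(\frac{nt}{h}+\|\nabla u\|_{L^\infty(K)}\Big)+h\int_S\Delta_h\phi_0 .
\end{equation}
If $c$ is a median of $u$ on $K$, then for all $t>0$, with $C=C(K,d,L)$,
\begin{align}
|K\cap\{|u-c|>t\}|&\leq C(F/t)^{n/(n-1)},\label{eq:weak}\\
\int_{K\cap\{|u-c|\leq t\}}|\nabla u|&\leq CF\log(2+t/F).\label{eq:grad}
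\end{align}
\end{lemma}

\begin{proof}
For $e=\pm e_i$, testing the supremum that defines $\phi_0^*(T_1x)$ at $x+he$ gives
\[
D(x)\geq he\cdot(T_1x-T_0x)-\big[\phi_0(x+he)-\phi_0(x)-he\cdot T_0x\big].
\]
The bracket is at most the second difference in the direction $e$. Summing over $i$, we get $|\nabla u|\leq nD/h+h\Delta_h\phi_0$. For $x\in S$, by~\eqref{eq:order}, the interval $(w(T_1x),w(T_0x))$ meets $(c-2t,c+2t)$ in a set of length at least $\min\{D(x),t\}$. Hence $\int_S\min\{D,t\}\leq4tF$. We use the pointwise bound where $D\leq t$, and note that the rest of $S$ has measure at most $4F$. This proves~\eqref{eq:basic}.

Next, every Lipschitz function $\vartheta\geq0$ on $K$ satisfies
\begin{equation}\label{eq:hardy}
\int_K\vartheta\,\Delta_h\phi_0\leq C\|\vartheta\|_{W^{1,1}(K)} .
\end{equation}
To see this, extend $\vartheta$ to a non-negative $W^{1,1}$ function supported in $K+B_d$ with comparable norm, move one difference quotient onto it, and use the Lipschitz bound for $\phi_0$.

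Let $c$ be a median, and put
\[
J(t):=\int_{K\cap\{t<|u-c|\leq2t\}}|\nabla u|,\qquad\vartheta_t:=\min\{1,(|u-c|-t)_+/t\}.
\]
The function $\vartheta_t$ is the sum of two functions that each vanish on half of $K$. The Sobolev--Poincar\'e inequality therefore gives
\begin{equation}\label{eq:sob}
\|\vartheta_t\|_{L^{n/(n-1)}(K)}+\|\vartheta_t\|_{W^{1,1}(K)}\leq CJ(t)/t .
\end{equation}
We have $J(t)=0$ for $t>2L\operatorname{diam}K$. For smaller $t$, apply~\eqref{eq:basic} with $2t$ in place of $t$ and $h=\kappa t$, where $\kappa$ is a small constant. Since $\vartheta_{t/2}=1$ on $\{|u-c|>t\}$, Inequalities~\eqref{eq:hardy} and~\eqref{eq:sob} yield
\[
J(t)\leq C_\kappa F+C\kappa J(t/2).
\]
As $J$ is bounded, choosing $C\kappa\leq1/2$ gives $\sup J\leq CF$, and~\eqref{eq:weak} follows from~\eqref{eq:sob}. Inequality~\eqref{eq:grad} is trivial if $F>d$. Otherwise, \eqref{eq:basic} with $t=h=F$ and~\eqref{eq:hardy} with $\vartheta=1$ bound the integral over $\{|u-c|\leq F\}$ by $CF$. We then add the terms $J(2^jF)$ with $j\geq0$ and $2^jF<t$.
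\end{proof}

\subsection{Integral Bounds for the Cutoff Problem}\label{sec:integral}

We allow the radius $\infty$ to stand for the original problem, with $\eps(\infty)=0$.

\begin{lemma}\label{lem:apriori}
Assume Hypothesis~\ref{hyp:main} and let $K\subset\operatorname{int}\Omega$ be compact. The potentials $\phi_{\mu;R}$ are Lipschitz on $K$, uniformly in $R$. If $|\eps(R)-\eps(R')|\leq F$ with $F>0$, then
\begin{equation}\label{eq:L1maps}
\int_K|T_{\mu;R}-T_{\mu;R'}|\leq CF\log(2+1/F).
\end{equation}
Moreover,
\begin{equation}\label{eq:L1pot}
\int_K|\phi_{\mu;R}-\phi_\mu|+\int_K|\phi_{\nu;R}-\phi_\nu|\circ T_\mu\leq C\eps(R).
\end{equation}
The constants do not depend on $R$, $R'$ or $F$.
\end{lemma}

\begin{proof}
Suppose that $B_d(x)\subset\Omega$ and $p\in\partial\phi_{\mu;R}(x)$. By monotonicity, $|T_{\mu;R}(z)|\geq|p|/2$ for a.e.\ $z\in B_d(x)$ with $p\cdot(z-x)\geq\frac12|p||z-x|$. Since $\nu_R\leq2\nu$, we get $\nu(\{|y|\geq|p|/2\})\geq c_nmd^n$, which bounds $|p|$.

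Enlarge $K$ to a convex body in $\operatorname{int}\Omega$ containing $K_0$, and take $\phi_0=\phi_{\mu;R'}$ and $\phi_1=\phi_{\mu;R}$. By~\eqref{eq:order},
\[
m\Phi_K(t)\leq\nu_{R'}(\{w>t\})-\nu_R(\{w>t\})\leq2F .
\]
So~\eqref{eq:grad} gives~\eqref{eq:L1maps}, and~\eqref{eq:weak} gives $\int_K|u-c|\leq CF$. Since $\int_{K_0}u=0$, it follows that $\int_K|u|\leq CF$. The potentials are uniformly bounded on $K_0$ and uniformly bounded below on $\Omega$, so $w\circ T_0$ and $w\circ T_1$ are uniformly bounded on $K$. Hence $\int_KD=\int\Phi_K\leq CF$. Taking $R'=\infty$ and using $|w\circ T_0|\leq|u|+D$ proves~\eqref{eq:L1pot}.
\end{proof}

In particular, $\phi_{\mu;R}\to\phi_\mu$ locally uniformly in $\operatorname{int}\Omega$.

\section{Exact Rate When One Density Is Lipschitz}\label{sec:lipschitz}

In this section we turn the integral bound~\eqref{eq:L1pot} into a bound on the maps at a single point. Sections~\ref{sec:cacc} and~\ref{sec:harmonic} show that, near a regular point, the difference of two potentials behaves like a solution of Poisson's equation. We deduce the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

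\subsection{A Caccioppoli Inequality}\label{sec:cacc}

Given finite convex functions $\psi_0,\psi_1$ on $B_1$ and $s\in[0,1]$, we write
\[
\psi_s=(1-s)\psi_0+s\psi_1,\qquad\phi_s(x)=\sup_{y\in B_1}\{x\cdot y-\psi_s(y)\},\qquad T_s=\nabla\phi_s,
\]
and $\mm=\MA\psi_{1/2}$. The functions $\phi_s$ are $1$-Lipschitz. We keep the notation $u,w,D,\Phi$ of Section~\ref{sec:levelset}, so that $w=\psi_1-\psi_0$ on $B_1$. Applying~\eqref{eq:order} to the pairs $(\phi_0,\phi_{1/2})$ and $(\phi_{1/2},\phi_1)$ gives
\begin{equation}\label{eq:mid}
w\circ T_1\leq w\circ T_{1/2}\leq w\circ T_0 .
\end{equation}

The equation satisfied by $w$ has no ellipticity bounds. We get around this by building the localizing function out of $\psi_0$ itself.

\begin{lemma}\label{lem:cacc}
For $0<r<r'<1$ there are $\delta,C>0$, depending only on $n,r,r'$, with the following property. Let $f:\R^n\to[1/2,2]$ be $1$-Lipschitz. Suppose that on $B_{r'}$ we have $|\psi_i-q|\leq\delta$ for $i=0,1$, and $|\MA_f\psi_1-\MA_f\psi_0|\leq\sigma\mm$ for a constant $\sigma$. Then, for all $t\in\R$,
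\[
\Phi_{B_r}(t)\leq C\int_{B_{r'}}(|w|-|t|)_+\,d\mm+C\sigma\,\mm(B_{r'}\cap\{|w|\geq|t|\}).
\]
\end{lemma}

\begin{proof}
Take equally spaced radii $r<r_1<r_2<r_3<r_4<r'$. Let $\tilde\psi$ be the supremum of the supporting affine functions of $\psi_0$ at points of $\{r_2\leq|y|\leq r_4\}$, and put $\zeta=\psi_0-\tilde\psi$ on $B_{r_4}$. Then $\zeta\geq0$, $\zeta$ vanishes outside $B_{r_2}$, and $\psi_0-\zeta$ is convex. For small $\delta$, \eqref{eq:close} shows that $\zeta$ is $2$-Lipschitz. It also shows that $\zeta\geq c>0$ on $B_{r_1}$, because for $y'$ in the annulus and $x'\in\partial\psi_0(y')$,
\[
\psi_0(y)-\psi_0(y')-x'\cdot(y-y')\geq\tfrac12|y-y'|^2-2\delta-2\sqrt\delta\,|y-y'| .
\]

We mollify $\psi_0,\psi_1,\zeta,f$ with the same kernel, add a small multiple of $q$ to both $\psi_i$, and for the moment keep the same names. On $B_{r_3}$ all functions are now smooth, the $\psi_s$ are uniformly convex, $\zeta$ has compact support, and $D^2\zeta\leq D^2\psi_0$. Set $C_s=\cof D^2\psi_s$ and $\mathcal L_sv=\dv(f(\nabla\psi_s)C_s\nabla v)$. Since $C_s$ is divergence free,
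\[
\mathcal L_sv=\det(D^2\psi_s)\,\nabla f(\nabla\psi_s)\cdot\nabla v+f(\nabla\psi_s)\,C_s:D^2v .
\]
In particular $\mathcal L_sw=\frac{d}{ds}[f(\nabla\psi_s)\det D^2\psi_s]$. The cofactor matrix and the determinant are monotone on positive matrices, and $D^2\psi_s\leq2D^2\psi_{1/2}$ for all $s$. Therefore
\begin{equation}\label{eq:Lzeta}
\mathcal L_s\zeta\leq C\det D^2\psi_{1/2}.
\end{equation}

Let $G\geq0$ be smooth and convex. Integration by parts gives
\begin{multline*}
\int\zeta G'(w)\,d(\MA_f\psi_1-\MA_f\psi_0)\\
=\int_0^1\!\!\int\big[G(w)\mathcal L_s\zeta-\zeta G''(w)f(\nabla\psi_s)\,C_s\nabla w\cdot\nabla w\big]\,dy\,ds .
\end{multline*}
On $B_r$ the map $T_s=(\nabla\psi_s)^{-1}$ takes values in $B_{r_1}$, and $\partial_sT_s=-[(D^2\psi_s)^{-1}\nabla w]\circ T_s$. Changing variables, we find
\[
\int_{B_r}\big[G'(w\circ T_0)-G'(w\circ T_1)\big]dx=\int_0^1\!\!\int_{T_s(B_r)}G''(w)\,C_s\nabla w\cdot\nabla w\,dy\,ds .
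\]
Together with~\eqref{eq:Lzeta}, these identities yield
\begin{multline*}
c\int_{B_r}\big[G'(w\circ T_0)-G'(w\circ T_1)\big]dx\\
\leq C\int_{\overline{B}_{r_3}}G(w)\,d\mm-\int\zeta G'(w)\,d(\MA_f\psi_1-\MA_f\psi_0).
\end{multline*}
This inequality survives the removal of the regularization, since the functions converge uniformly, the maps $T_0,T_1$ converge a.e., and the measures converge weakly.

For $t\geq0$, take $G=0$ on $(-\infty,t]$ and $G'=1$ on $[t+\eta,\infty)$, and let $\eta\to0$. For $t<0$, take $G=0$ on $[t,\infty)$ and $G'=-1$ on $(-\infty,t-\eta]$, and do the same.
\end{proof}

\subsection{Harmonic Approximation}\label{sec:harmonic}

\begin{lemma}\label{lem:harm}
Let $\psi_0^k,\psi_1^k$ be finite convex functions on $B_1$, let $f^k:\R^n\to[1/2,2]$ be $1$-Lipschitz, and let $0<N_k\to0$. Suppose that $\psi_0^k\to q$ and $f^k\to1$ uniformly on $B_1$, and that
\[
\int_{B_1}|w^k|\,d\mm^k\leq N_k,\qquad\MA_{f^k}\psi_1^k=(1+N_k\sigma_k)\MA_{f^k}\psi_0^k,
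\]
where the Borel functions $\sigma_k$ converge uniformly to a constant $\sigma$. Then the following hold.
\begin{enumerate}
\item[(a)] $\psi_1^k\to q$ locally uniformly in $B_1$.
\item[(b)] There are a subsequence and a function $U$ with $\Delta U=\sigma$ and $\int_{B_1}|U|\leq1$ such that, for every affine $\ell$ and every $\theta\in(0,1)$,
\[
\frac1{N_k}\int_{B_\theta}|w^k-N_k\ell|\,d\mm^k\to\int_{B_\theta}|U-\ell|\,dx .
\]
\item[(c)] If in addition $\nabla u^k/N_k\to0$ in measure on $B_{1/2}$ and $|D^2\phi_0^k-I\,dx|(B_{3/4})\to0$, then $U$ is constant on $B_{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the superscript $k$ where possible.

Part A) Since $2^n\mm\geq\MA\psi_0\rightharpoonup dy$, we have $\inf_B|w|\to0$ for every ball $B\subset B_1$. Surrounding a given point by a simplex whose vertices are points where $w$ is small, we see that the convex functions $\psi_1$ are locally bounded above. They are then locally bounded and equi-Lipschitz, and every limit equals $q$. This proves (a). By~\eqref{eq:close}, the maps $T_s$ converge to the identity locally uniformly. Hence $w$ and $\nabla u$ tend to zero locally uniformly.

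Part B) Fix $r<1$. Since $\MA_f\psi_0\leq2^{n+1}\mm$, Lemma~\ref{lem:cacc} gives $\Phi_{B_r}\leq C_rN_k$ for large $k$. The support of $\Phi_{B_r}$ shrinks to $\{0\}$, so $\int_{B_r}D=o(N_k)$. Put $U_k=u/N_k$. By~\eqref{eq:order} and~\eqref{eq:mid},
\begin{equation}\label{eq:same}
N_k^{-1}\,w\circ T_s-U_k\to0\quad\text{in }L^1(B_r),\qquad s=0,\tfrac12,1 .
\end{equation}
As $T_{1/2}$ pushes Lebesgue measure to $\mm$, we get $\int_{B_r}|U_k|\leq1+o(1)$, so the medians of $U_k$ are bounded. By Lemma~\ref{lem:level}, the $U_k$ are uniformly integrable on $B_r$, and
\begin{equation}\label{eq:trunc}
\int_{B_r\cap\{|U_k|\leq\Lambda\}}|\nabla U_k|\leq C_{r,\Lambda}\qquad\text{for every }\Lambda>0 .
\end{equation}
Rellich's theorem applied to the truncations gives a subsequence with $U_k\to U$ in $L^1_{\rm loc}(B_1)$ and $\int_{B_1}|U|\leq1$. The limit in (b) now follows from~\eqref{eq:same} with $s=1/2$.

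Part C) We show that $\Delta U=\sigma$. Let $\xi\in C_c^\infty(B_r)$. Let $\chi$ equal $1$ on $[-\Lambda,\Lambda]$, vanish outside $[-2\Lambda,2\Lambda]$, and be affine on the two remaining intervals. Testing the relation between the two measures with $Z=\xi\,\chi(w/N_k)$ gives, for large $k$,
\[
\frac1{N_k}\int_{B_r}(Z\circ T_1-Z\circ T_0)f\,dx=\int_{B_r}\big((\sigma_kZ)\circ T_0\big)f\,dx .
\]
The right-hand side tends to $\sigma\int\xi\chi(U)$. On the left, replacing $\chi(w\circ T_i/N_k)$ by $\chi(U_k)$ causes an error of at most
\[
\frac C{N_k}\int|\chi'(\tau)|\,\Phi_{B_r}(N_k\tau)\,d\tau\leq\frac C{N_k}\sup_{|t|\geq\Lambda N_k}\Phi_{B_r}(t).
\]
By Lemma~\ref{lem:cacc}, \eqref{eq:same} and Markov's inequality, the limit superior of this error is at most $C\int_{B_1}(|U|-\Lambda)_++C/\Lambda$. Moreover,
\[
\xi\circ T_1-\xi\circ T_0=-N_k(\nabla\xi+o(1))\cdot\nabla U_k
\]
with a uniform $o(1)$. Let $\hat\chi$ be the primitive of $\chi$ vanishing at $0$. Using~\eqref{eq:trunc} and integrating by parts, we obtain
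\[
\Big|\int\hat\chi(U)\Delta\xi-\sigma\int\xi\chi(U)\Big|\leq C\int_{B_1}(|U|-\Lambda)_++\frac C\Lambda .
\]
Letting $\Lambda\to\infty$ completes the proof of (b).

Part D) Under the assumptions of (c), there are sets $S_k\subset B_{1/2}$ with $|S_k|\to0$ off which $\nabla U_k\to0$ uniformly. A second difference quotient is an average of the second derivative along a segment. So for $h\leq1/4$,
\[
\int_{S_k}\Delta_h\phi_0\leq n|S_k|+C|D^2\phi_0-I\,dx|(B_{3/4})\to0 .
\]
Apply~\eqref{eq:basic} on $S_k\cap\{|U_k|\leq\Lambda\}$ with $c=0$, $t=\Lambda N_k$ and $h=\Lambda'N_k$. This gives
\[
\limsup_{k\to\infty}\int_{B_{1/2}\cap\{|U_k|\leq\Lambda\}}|\nabla U_k|\leq C\Lambda/\Lambda' .
\]
Since $\Lambda'$ is arbitrary, every truncation of $U$ is constant on $B_{1/2}$.
\end{proof}

\subsection{Upper Bound at a Regular Point}\label{sec:upper}

For the rest of this section we assume Hypothesis~\ref{hyp:main} and the following.

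\begin{hypothesis}\label{hyp:lip}
Either $f_\mu$ is locally Lipschitz on an open set of full $\mu$-measure, or $f_\nu$ is locally Lipschitz on an open set of full $\nu$-measure.
\end{hypothesis}

We treat the two cases together by setting, respectively,
\begin{align*}
(\phi,\psi,\phi_R,\psi_R,f,\lambda_R)&=\big(\phi_\mu,\phi_\nu,\phi_{\mu;R},\phi_{\nu;R},f_\mu,(1-\eps(R))^{-1}\big),\\
(\phi,\psi,\phi_R,\psi_R,f,\lambda_R)&=\big(\phi_\nu,\phi_\mu,\phi_{\nu;R},\phi_{\mu;R},f_\nu,1-\eps(R)\big).
\end{align*}
Fix a pair $(x,y)$ as in Theorem~\ref{thm:regular}, with $x\in\operatorname{int}\Omega$, such that $f$ is Lipschitz and positive near $x$ in the first case and near $y$ in the second. Almost every $x$ qualifies. We translate both points to the origin, make dual linear changes of the two variables, subtract a common affine function from $\psi$ and $\psi_R$, and multiply $f$ by a constant. After this, $\phi$ and $\psi$ both equal $q+o(|\cdot|^2)$ at the origin, and $f(0)=1$.

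On a sufficiently small ball $Y$ about the origin, $\psi_R\to\psi$ uniformly, and for large $R$,
\begin{equation}\label{eq:local}
\MA_f\psi_R=\lambda_R\,\MA_f\psi\ \text{ on }Y,\qquad\int_Y|\psi_R-\psi|\,d\MA_f\psi\leq C\eps(R).
\end{equation}
Indeed, in the first case $\MA_f\psi=\nu$ and $\MA_f\psi_R=\nu_R$. By~\eqref{eq:close}, the suprema defining $\psi$ and $\psi_R$ on $Y$ are attained in a small ball on which $\phi_R\to\phi$ uniformly. This gives the uniform convergence, and the integral bound follows from~\eqref{eq:L1pot}. In the second case $\MA_f\psi=\mu$, and $\MA_f\psi_R=(1-\eps(R))\mu$ on $Y$ once $R$ exceeds the local Lipschitz bound of Lemma~\ref{lem:apriori}. The other assertions again follow from that lemma.

After shrinking $Y$, the subgradients of $\psi$ and $\psi_R$ on $Y$ lie in as small a ball as we wish. We may therefore modify $f$ away from the origin so that it is globally Lipschitz with values in $[1/2,2]$.

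For an affine function $\ell$ and $B_r\subset Y$, define
\[
X_R(r,\ell):=r^{-n-2}\int_{B_r}|\psi_R-\psi-\ell|\,d\MA\big(\tfrac12(\psi+\psi_R)\big).
\]
This equals $\int_{B_1}|w|\,d\mm$ for the rescaled functions
\begin{equation}\label{eq:rescale}
\psi_0=r^{-2}\psi(r\,\cdot),\qquad\psi_1=r^{-2}(\psi_R-\ell)(r\,\cdot).
\end{equation}
Subtracting $\ell$ translates subgradients by $-\nabla\ell$. Because $f$ is Lipschitz, \eqref{eq:local} gives
\begin{equation}\label{eq:ratio}
\MA_{f(r\cdot)}\psi_1=\lambda_R\big(1+O(|\nabla\ell|)\big)\MA_{f(r\cdot)}\psi_0 .
\end{equation}

For each small $r$ and all large $R$ we also have the initial bound
\begin{equation}\label{eq:initial}
X_R(r,0)\leq C_r\,\eps(R).
\end{equation}
To see this, form the maps $T_s$ from $\psi$ and $\psi_R$ on $Y$. If $T_{1/2}x\in B_r$, then $T_0x,T_1x\in B_{2r}\subset Y$ by~\eqref{eq:close}. Also $|w\circ T_{1/2}|\leq|w\circ T_0|+|w\circ T_1|$ by~\eqref{eq:mid}. So the integral in $X_R(r,0)$ is at most $\int_Y|\psi_R-\psi|\,d(\MA\psi+\MA\psi_R)$, and~\eqref{eq:local} applies.

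\begin{proposition}\label{prop:upper}
In this normalization, $|\psi_R(0)|+|\phi_R(0)|=O(\eps(R))$. Moreover, there are vectors $a_R=O(\eps(R))$ such that $\partial\psi_R(0)$ lies within distance $o(\eps(R))$ of $a_R$, and $\partial\phi_R(0)$ lies within distance $o(\eps(R))$ of $-a_R$.
\end{proposition}

\begin{proof}
There is $C_1=C_1(n)\geq1$ such that, if $U$ is harmonic with $\int_{B_1}|U|\leq1$, its first-order Taylor polynomial $\ell_U$ at the origin satisfies
\[
|\ell_U(0)|+|\nabla\ell_U|\leq C_1,\qquad\theta^{-n-2}\int_{B_\theta}|U-\ell_U|\leq C_1\quad\text{for }\theta\leq1/4 .
\]
Fix $\theta\leq1/4$ with $\theta^{-1/2}>C_1$. We claim that there is $\delta\in(0,1)$ with the following property. If
\[
r\leq\delta,\qquad N\leq\delta,\qquad X_R(r,\ell)\leq N,\qquad|\nabla\ell|+\eps(R)\leq\delta N,
\]
then some affine $\ell'$ satisfies
\[
X_R(\theta r,\ell')\leq\theta^{-1/2}N,\qquad|\ell'(0)-\ell(0)|+r|\nabla\ell'-\nabla\ell|\leq C_1r^2N .
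\]
Otherwise, take a counterexample for each $\delta=1/k$. The cutoff radii tend to infinity, and by~\eqref{eq:ratio} the rescaled functions satisfy the assumptions of Lemma~\ref{lem:harm} with $\sigma=0$. Along the resulting subsequence, $\ell'=\ell+Nr^2\ell_U(\cdot/r)$ has both properties for large $k$. This contradiction proves the claim.

Fix a small $r_0\leq\delta/(4C_1)$, and put $N_0=C_2\eps(R)$ with $C_2=\max\{C_{r_0},2/\delta\}$. Let $r_j=\theta^jr_0$ and $N_j=\theta^{-j/2}N_0$, and let $J$ be the last index with $r_J\geq N_0$. Then $r_J$ is comparable to $\eps(R)$, and $N_J\leq(r_0N_0)^{1/2}\leq\delta$ for large $R$. Starting from $\ell_0=0$ and~\eqref{eq:initial}, the claim produces $\ell_1,\dots,\ell_J$ with $X_R(r_j,\ell_j)\leq N_j$. Its last hypothesis holds at every step, because
\[
\max\{|\ell_j(0)|,|\nabla\ell_j|\}\leq C_1\sum_{i<j}r_iN_i\leq2C_1r_0N_0\leq\delta N_0/2 .
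\]

Set $a_R=\nabla\ell_J$, so that $|a_R|\leq r_J/2$. As $R\to\infty$, both $N_J$ and $N_0/N_J$ tend to zero. Lemma~\ref{lem:harm}(a) thus shows that $r_J^{-2}(\psi_R-\ell_J)(r_J\,\cdot)\to q$ locally uniformly in $B_1$. By~\eqref{eq:close}, every element of $\partial\psi_R(0)$ equals $a_R+o(r_J)$, and every $y$ with $0\in\partial\psi_R(y)$ equals $-a_R+o(r_J)$. The latter points form $\partial\phi_R(0)$. Finally, $\psi_R(0)$ and $-\phi_R(0)=\min\psi_R$ both equal $\ell_J(0)+O(r_J^2)$.
\end{proof}

\subsection{Lower Bound and the Exact Rate}\label{sec:lower}

The factor $\lambda_R$ acts as a source term of size $\eps(R)$ at every point. We use this to rule out faster convergence on any set of positive measure.

\begin{proposition}\label{prop:lower}
Keep the normalization of Section~\ref{sec:upper} and let $R_k\to\infty$. Let $E$ be the set of points where $\phi$ and all $\phi_{R_k}$ are differentiable and $|\nabla\phi_{R_k}-\nabla\phi|=o(\eps(R_k))$. Then the origin is not a density point of $E$.
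\end{proposition}

\begin{proof}
Suppose that it is. For small $r$, Inequality~\eqref{eq:initial} shows that
\[
\mathcal E(r):=\limsup_{k\to\infty}\ \eps(R_k)^{-1}\inf_{c\in\R}X_{R_k}(r,c)
\]
is finite. Take any sequence $r_j\to0$. For each $j$, choose $R=R_{k_j}$ with $k_j\geq j$ so that, with $\eps_j=\eps(R)$ and $N_j=\eps_j(1+\mathcal E(r_j))$, the following hold:
\begin{enumerate}
\item $N_j\leq1/j$, and $X_R(r_j,c_j)\leq N_j$ for some constant $c_j$;
\item $\inf_cX_R(r_j/2,c)\geq\eps_j(\mathcal E(r_j/2)-1/j)$;
\item $|\nabla\phi_R-\nabla\phi|\leq r_j\eps_j/j$ on $E\cap B_{r_j}$, outside a set of measure $r_j^n/j$.
\end{enumerate}
This is possible because the first and third conditions hold for all large $k$, and the second for infinitely many $k$.

Rescale as in~\eqref{eq:rescale} with $r=r_j$ and $\ell=c_j$. Then $\sigma_j=(\lambda_R-1)/N_j$ is a constant of modulus $(1+o(1))/(1+\mathcal E(r_j))$, and we may assume that it converges. For large $j$, by~\eqref{eq:close}, the functions $\phi_0,\phi_1$ agree on $B_{7/8}$ with the rescalings of $\phi,\phi_R$, up to constants. The origin is a regular point of $\phi$ and a density point of $E$, so Lemma~\ref{lem:harm}(c) applies. Hence $U$ is constant on $B_{1/2}$. This forces $\sigma=0$, and by Lemma~\ref{lem:harm}(b) it also gives $\inf_cX_R(r_j/2,c)=o(N_j)$ along a subsequence.

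Since the sequence $r_j$ was arbitrary, we have shown that
\[
\mathcal E(r)\to\infty\qquad\text{and}\qquad\frac{\mathcal E(r/2)}{1+\mathcal E(r)}\to0\qquad\text{as }r\to0 .
\]
The second limit implies that $\mathcal E(2^{-j}r)$ is bounded in $j$ for small $r$, which contradicts the first.
\end{proof}

\begin{theorem}\label{thm:exact}
Assume Hypotheses~\ref{hyp:main} and~\ref{hyp:lip}. For a.e.\ $x\in\Omega$, with $y=T_\mu(x)$, there is $C(x)<\infty$ such that for all sufficiently large $R$, depending on $x$,
\begin{align*}
|T_{\mu;R}(x)-T_\mu(x)|+|T_{\nu;R}(y)-T_\nu(y)|&\leq C(x)\,\eps(R),\\
|\phi_{\mu;R}(x)-\phi_\mu(x)|+|\phi_{\nu;R}(y)-\phi_\nu(y)|&\leq C(x)\,\eps(R).
\end{align*}
Conversely, for every sequence $R_k\to\infty$ and a.e.\ $x\in\Omega$,
\[
\limsup_{k\to\infty}\frac{|T_{\mu;R_k}(x)-T_\mu(x)|}{\eps(R_k)}>0,\qquad\limsup_{k\to\infty}\frac{|T_{\nu;R_k}(y)-T_\nu(y)|}{\eps(R_k)}>0 .
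\]
\end{theorem}

\begin{proof}
Undoing the normalization in Proposition~\ref{prop:upper} gives the upper bounds. It also gives
\begin{equation}\label{eq:transfer}
T_{\mu;R}(x)-T_\mu(x)=-H\big(T_{\nu;R}(y)-T_\nu(y)\big)+o(\eps(R)),
\end{equation}
where $H$ is the Hessian of $\phi_\mu$ at $x$. Proposition~\ref{prop:lower} and the Lebesgue density theorem give the first lower bound when $f_\mu$ is the Lipschitz density, and the second when $f_\nu$ is. By~\eqref{eq:transfer} the two lower bounds are equivalent.
\end{proof}

\begin{remark}
A log-concave density is locally Lipschitz in the interior of its support, so Hypothesis~\ref{hyp:lip} holds for every log-concave target. For the standard Gaussian target, the exact almost-everywhere order is $R^{n-2}e^{-R^2/2}$. If both hypotheses hold and $\nu$ has a finite moment of order $p\geq2$, then $\eps(R)=o(R^{-p})$ and the error is $o(R^{-p})$ almost everywhere, with no relation required between $p$ and $n$.
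\end{remark}

\section{Failure of the Radial Rate in the General Case}\label{sec:general}

We now drop Hypothesis~\ref{hyp:lip}. Section~\ref{sec:log} shows that at most a power of a logarithm can be lost, and the rest of the section shows that some loss does occur. In Section~\ref{sec:response} we express the leading error for smooth data through a linear elliptic problem. In Section~\ref{sec:amplify} we find a sequence of small changes of its coefficients that makes the solution large at most points, at different stages for different points. In Section~\ref{sec:laminate} we realize each change by fine oscillations of the two densities. Section~\ref{sec:counter} assembles the counterexample.

\subsection{An Upper Bound with a Logarithmic Loss}\label{sec:log}

\begin{theorem}\label{thm:log}
Under Hypothesis~\ref{hyp:main}, for every $\eta>0$ and a.e.\ $x\in\Omega$,
\[
|T_{\mu;R}(x)-T_\mu(x)|=o\big(\eps(R)\log^{2+\eta}(1/\eps(R))\big)\qquad\text{as }R\to\infty .
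\]
\end{theorem}

\begin{proof}
Take compact sets $K\subset\operatorname{int}K'$ and $K'\subset\operatorname{int}\Omega$. Fix a large $R$, and put $\eps=\eps(R)$ and $J=\lceil\eps^{-n}\rceil$. Choose $R_0=\infty,R_1,\dots,R_J$ with $\eps(R_i)=i\eps/J$, and let $\Sigma=\sum_{i=1}^J|T_{\mu;R_i}-T_{\mu;R_{i-1}}|$. By~\eqref{eq:L1maps}, $\int_{K'}\Sigma\leq C\eps\log(1/\eps)$. By the same inequality, for each $R'\geq R$ there is an $i$ with
\[
\int_{K'}|T_{\mu;R'}-T_{\mu;R_i}|\leq C\eps^{n+1}\log(1/\eps).
\]

For $x\in K$, monotonicity gives
\[
(T_{\mu;R'}(x)-T_\mu(x))\cdot(z-x)\leq(T_{\mu;R'}(z)-T_\mu(x))\cdot(z-x).
\]
Integrating the positive parts over $z\in B_\eps(x)$, we find that for all $R'\geq R$ the error $|T_{\mu;R'}(x)-T_\mu(x)|$ is at most
\[
\mathcal N_R(x):=C\eps^{-n}\int_{B_\eps(x)}\big(\Sigma(z)+|T_\mu(z)-T_\mu(x)|\big)dz+C\eps\log(1/\eps).
\]
Since $T_\mu$ has locally bounded variation, $\int_K\mathcal N_R\leq C\eps\log(1/\eps)$. Now choose radii $R^{(j)}$ with $\eps(R^{(j)})=2^{-j}$. The series $\sum_j2^jj^{-2-\eta}\mathcal N_{R^{(j)}}$, taken over large $j$, is integrable on $K$, so its terms tend to zero a.e. This gives the claim, since $2^{-j-1}\leq\eps(R')\leq2^{-j}$ for $R^{(j)}\leq R'\leq R^{(j+1)}$.
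\end{proof}

\subsection{The Leading Error for Smooth Data}\label{sec:response}

From now on $\Omega=\overline B_1$. Let $f_\rad=1/|B_1|$, let $\gamma$ be the standard Gaussian density, and let $\phi_\rad$ be a Brenier potential between them. Then $\nabla\phi_\rad(x)=t(|x|)x/|x|$, where $t(r)$ is the inverse of $r(t)=(\int_{B_t}\gamma)^{1/n}$. This map is a smooth diffeomorphism of $B_1$ onto $\R^n$. With positive constants $c,c'$ we have
\[
r'(t)=c\,e^{-t^2/(2n)}\big[(r/t)^ne^{t^2/2}\big]^{-\frac{n-1}n},\qquad(r/t)^ne^{t^2/2}=c'\int_0^1s^{n-1}e^{(1-s^2)t^2/2}ds .
\]
So $r(t)$ is concave, and the eigenvalues $t'(r)$ and $t(r)/r$ of $D^2\phi_\rad$ increase with $r$. Thus, for some $c>0$,
\begin{equation}\label{eq:monotone}
cI\leq D^2\phi_\rad(sx)\leq D^2\phi_\rad(x),\qquad0\leq s\leq1,\ x\in B_1 .
\end{equation}

\begin{definition}
A pair $(f,\phi)$ of smooth functions on $B_1$ is admissible if $f>0$, $\int f=1$, $D^2\phi>0$, and $(f,\phi)=(f_\rad,\phi_\rad)$ outside a compact subset of $B_1$. We then write $A:=D^2\phi/f$ and define $g$ on $\R^n$ by $g(\nabla\phi)=f/\det D^2\phi$.
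\end{definition}

For such a pair, $\nabla\phi$ is a diffeomorphism onto $\R^n$ and is the Brenier map from $\mu=f\,dx$ to $\nu=g\,dy$. The density $g$ equals $\gamma$ outside a compact set, and $A$ is comparable to $D^2\phi_\rad$ on $B_1$.

Put $V_\rad=f_\rad\,x/n$ and $u_\rad=(x\cdot\nabla\phi_\rad-\phi_\rad)/n$, so that $AV_\rad=\nabla u_\rad$ near $\partial B_1$. Let $\mathcal V$ be the set of smooth fields $\hat V$ with $\dv\hat V=f$ that equal $V_\rad$ outside a compact subset of $B_1$. This set is nonempty because $f-f_\rad$ has compact support and zero integral. Let $\mathcal D_0$ be the space of smooth, compactly supported, divergence-free fields, and let $\mathcal D$ be its closure in the norm $(\int AW\cdot W)^{1/2}$. The space $\mathcal D$ is the same for all admissible pairs.

Fix a unit vector $e$. For $\kappa\in C_c^\infty(B_1)$ such that $A_\kappa:=A+\kappa\,e\otimes e$ is positive definite, let $V[\kappa]$ be the unique element of $\mathcal V+\mathcal D$ satisfying
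\begin{equation}\label{eq:linear}
\int A_\kappa V[\kappa]\cdot W=0\qquad\text{for all }W\in\mathcal D_0 .
\end{equation}
Existence and uniqueness follow from the Riesz representation theorem, since for $\hat V\in\mathcal V$ we have $\int A_\kappa\hat V\cdot W=\int(A_\kappa\hat V-\nabla u_\rad)\cdot W$, and the field in parentheses has compact support. Equation~\eqref{eq:linear} says that $A_\kappa V[\kappa]$ is a gradient. As $\dv V[\kappa]=f$, elliptic regularity shows that $V[\kappa]$ is smooth in $B_1$. We write
\[
b[\kappa]:=V[\kappa]\cdot e,\qquad\alpha:=A^{-1}e\cdot e,
\]
and note that $e\otimes e\leq\alpha A$. The field $V[0]$ does not depend on $e$.

\begin{lemma}\label{lem:response}
For an admissible pair, $(T_\mu-T_{\mu;R})/\eps(R)\to AV[0]$ in measure on $B_1$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Take $\hat V\in\mathcal V$ and $z\in C^\infty(\overline B_1)$. The field $\mathbf r=A\hat V-\nabla u_\rad-\nabla z$ is bounded. Write $\eps=\eps(R)$ and $\rho=(1-\eps)^{1/n}$. For large $R$, the map $\nabla\phi$ sends $B_\rho$ onto $B_R$.

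Let $\Xi$ be the flow of $-\hat V/f$ at time $-\log(1-\eps)$. Near $\partial B_1$ we have $\Xi(x)=\rho x$, and $\dv\hat V=f$ gives $f(\Xi)\det D\Xi=(1-\eps)f$. Hence $S=\nabla\phi\circ\Xi$ pushes $\mu$ to $\nu_R$. On $\overline B_1$ define
\[
\tilde\phi(x)=\rho^{-1}\phi_\rad(\rho x)+(\phi-\phi_\rad)(x)-\eps z(x),
\]
and set $\tilde\phi=+\infty$ elsewhere. As $R\to\infty$, these functions are uniformly strongly convex and converge to $\phi$ in $C^2_{\rm loc}(B_1)$. Moreover,
\[
\nabla\tilde\phi-S=\eps\,\mathbf r+O(\eps^2)\qquad\text{uniformly on }B_1 .
\]
This is a Taylor expansion on compact subsets, and it holds without remainder in a fixed neighborhood of $\partial B_1$.

Let $\mathcal G(x,y)=\tilde\phi(x)+\tilde\phi^*(y)-x\cdot y\geq0$. The optimality of $T_{\mu;R}$ gives
\[
\int\mathcal G(x,T_{\mu;R}(x))\,d\mu\leq\int\mathcal G(x,S(x))\,d\mu .
\]
By strong convexity, $\eps^{-2}\mathcal G(x,S(x))$ is uniformly bounded, and it converges pointwise to $\frac12(D^2\phi)^{-1}\mathbf r\cdot\mathbf r$. For $x$ in a compact set $K\subset B_1$ and large $R$, the local upper bound on $D^2\tilde\phi$ gives $\mathcal G(x,y)\geq c_K\min\{|y-\nabla\tilde\phi(x)|^2,1\}$, with $c_K$ independent of $\hat V$ and $z$. Writing $\|\mathbf r\|_*^2=\int A^{-1}\mathbf r\cdot\mathbf r$, we obtain
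\begin{equation}\label{eq:residual}
\limsup_{R\to\infty}\int_K\min\Big\{1,\Big|\frac{T_\mu-T_{\mu;R}}{\eps}-\nabla u_\rad-\nabla z\Big|^2\Big\}\leq C_K\|\mathbf r\|_*^2 .
\end{equation}

Now write $AV[0]=\nabla u_\rad+\nabla z_0$, where $z_0$ is smooth in $B_1$ and $\|\nabla z_0\|_*<\infty$. Then $\mathbf r=A(\hat V-V[0])+\nabla(z_0-z)$. The first term can be made arbitrarily small in $\|\cdot\|_*$ by the definition of $\mathcal D$. For the second, the dilations $z_0(s\,\cdot)$ with $s<1$ belong to $C^\infty(\overline B_1)$. By~\eqref{eq:monotone}, their gradients stay bounded in $\|\cdot\|_*$ as $s\to1$, and so they converge weakly to $\nabla z_0$. Suitable convex combinations converge strongly. The lemma now follows from~\eqref{eq:residual}.
\end{proof}

\subsection{Amplification in the Linear Problem}\label{sec:amplify}

Fix an admissible pair, a unit vector $e$, and a number $s>0$.

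\begin{definition}
An excursion in an open set $O\subset B_1$ is a finite sequence $0=\kappa_0,\kappa_1,\dots,\kappa_J=0$ in $C_c^\infty(O)$ with the following properties: $0\leq\alpha\kappa_j\leq s^2$; each increment $\kappa_j-\kappa_{j-1}$ is plus or minus the square of a smooth function; and no point lies in the supports of more than two increments.
\end{definition}

The last condition is what will keep the densities uniformly close to the original ones. It means that a small bump in the coefficients, once switched on and off, uses up its support. However, the bump changes the field at distance $|z|$ by an amount of order $|z|^{-n}$, so its total effect exceeds its volume by a logarithmic factor. The next lemma repeats this gain over many scales.

\begin{lemma}\label{lem:amplify}
Suppose that $s$ is smaller than a constant depending only on $n$, and that $b[0]\neq0$ a.e. Then for every $N\geq1$ there is an excursion in $B_1$ such that $\max_j|b[\kappa_j]|>N$ outside a set of measure less than $1/N$.
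\end{lemma}

\begin{proof}
Part A) We begin with a model problem. Fix a nonzero $\chi$ with $0\leq\chi\leq1$ that is the square of a function in $C_c^\infty(B_1)$. Let $\mathbb P$ be the orthogonal projection of $L^2(\R^n;\R^n)$ onto divergence-free fields. By the contraction principle, there is a unique $W\in L^2$ with
\[
W=-\mathbb P(\varrho e_1),\qquad\varrho:=s^2\chi\,(1+W_1).
\]
Equivalently, $W$ is divergence free and $W+\varrho e_1$ is a gradient. Since $\|W\|_{L^2}\leq Cs^2$, we have $\int\varrho>0$ for small $s$. Outside $B_1$, $W_1=(\partial_1^2\Gamma)*\varrho$, where $\Delta\Gamma=\delta_0$. Therefore
\[
W_1(z)=\frac{|z|^2-nz_1^2}{|\mathbb S^{n-1}|\,|z|^{n+2}}\int\varrho+O(|z|^{-n-1}).
\]
Choose $\Lambda_0>1$ so that $W_1\geq c_s|z|^{-n}$, with $c_s>0$, whenever $|z|>\Lambda_0$ and $2nz_1^2<|z|^2$. For $\Lambda>\Lambda_0$, put
\[
\mathcal O=\{\Lambda_0<|z|<\Lambda,\ 2nz_1^2<|z|^2\},\qquad\tau=\Lambda^{-n},\qquad\omega=\frac1{|B_\Lambda|}\int_{\mathcal O}\frac{W_1}{1+W_1}.
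\]
Then $0<\omega<1$, and since the integral diverges logarithmically,
\begin{equation}\label{eq:gain}
\omega/\tau\to\infty\qquad\text{as }\Lambda\to\infty .
\end{equation}

Part B) Let $\kappa\in C_c^\infty(B_1)$ be non-negative and vanish near a point $x_0\in B_1$, and put $b_0=b[\kappa](x_0)$. Choose a matrix $L$ with $L^TA(x_0)L=I$ and $L^Te=\sqrt{\alpha(x_0)}\,e_1$. In the coordinates $x=x_0+rLz$, let $\beta_r(x)=s^2\chi(z)/\alpha(x)$. We claim that, as $r\to0$,
\begin{equation}\label{eq:blowup}
b[\kappa+\beta_r](x_0+rLz)\to b_0\,(1+W_1(z))\qquad\text{locally uniformly in }z .
\end{equation}
The field $W^r=V[\kappa+\beta_r]-V[\kappa]$ lies in $\mathcal D$, and $A_{\kappa+\beta_r}W^r+\beta_rb[\kappa]e$ is orthogonal to $\mathcal D$. Testing with $W^r$ gives $\|W^r\|_{L^2}\leq Cr^{n/2}$. Hence the divergence-free fields
\[
\tilde W^r(z)=\sqrt{\alpha(x_0)}\,L^{-1}W^r(x_0+rLz)
\]
are bounded in $L^2$, and their first components equal $e\cdot W^r$. The rescaled coefficients and data converge smoothly on compact sets, so interior elliptic estimates give locally uniform subsequential limits. Any limit $\tilde W\in L^2(\R^n;\R^n)$ is divergence free, and $\tilde W+s^2\chi(b_0+\tilde W_1)e_1$ is a gradient. By uniqueness $\tilde W=b_0W$, which proves~\eqref{eq:blowup}.

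Part C) Let $\Theta(b)=\min\{1,1/|b|\}$, with $\Theta(0)=1$. For an open set $O\subset B_1$ and a non-negative $\kappa\in C_c^\infty(B_1)$ vanishing on $O$, define
\[
Z(\kappa,O):=\inf\int_O\min_j\Theta\big(b[\kappa+\kappa_j]\big)\,dx,
\]
where the infimum is over excursions in $O$. Excursions in disjoint open sets $O_1,\dots,O_p\subset O$ can be concatenated, so
\begin{equation}\label{eq:subadd}
Z(\kappa,O)\leq\sum_lZ(\kappa,O_l)+\Big|O\setminus\bigcup_lO_l\Big| .
\end{equation}
We prove by induction on $i\geq0$ that, for all such $\kappa$ and $O$,
\begin{equation}\label{eq:induction}
Z(\kappa,O)\leq\int_O\Big[\Theta\big((1-\omega)^{-i}b[\kappa]\big)+i\tau\Big]dx .
\end{equation}
For $i=0$, use the trivial excursion. Assume~\eqref{eq:induction} for $i$, and fix $x_0\in O$. In the coordinates of Part B, let $E_r$, $O^+$ and $O^-$ be the images of $B_\Lambda$, $\mathcal O$ and $B_\Lambda\setminus(\overline{\mathcal O}\cup\overline B_1)$, respectively. We form an excursion in $E_r$ as follows: run an excursion in $O^-$, add $\beta_r$, run an excursion in $O^+$ with $\beta_r$ still present, and remove $\beta_r$. This shows that
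\[
Z(\kappa,E_r)\leq Z(\kappa,O^-)+Z(\kappa+\beta_r,O^+)+\tau|E_r| .
\]
By the induction hypothesis and~\eqref{eq:blowup},
\begin{align*}
\limsup_{r\to0}\frac{Z(\kappa,E_r)}{|E_r|}&\leq(i+1)\tau+\frac1{|B_\Lambda|}\int_{B_\Lambda}\Theta\big((1-\omega)^{-i}b_0(1+\mathbf 1_{\mathcal O}W_1)\big)dz\\
&\leq(i+1)\tau+\Theta\big((1-\omega)^{-i-1}b_0\big).
\end{align*}
The second inequality holds because $(1+\mathbf 1_{\mathcal O}W_1)^{-1}$ has average $1-\omega$ over $B_\Lambda$.

Let $\eta>0$. Since $b[\kappa]$ is continuous, Inequality~\eqref{eq:induction} for $i+1$ holds on every sufficiently small $E_r$ about $x_0$, up to an error $\eta|E_r|$. These ellipsoids have locally bounded eccentricity. By Vitali's covering theorem, finitely many disjoint ones contained in $O$ cover $O$ up to measure $\eta$. Applying~\eqref{eq:subadd} and letting $\eta\to0$ completes the induction.

Part D) For $\eta>0$, take $\kappa=0$, $O=B_1$ and $i=\lfloor\eta/\tau\rfloor$ in~\eqref{eq:induction}, and let $\Lambda\to\infty$. By~\eqref{eq:gain}, $(1-\omega)^i\to0$. As $b[0]\neq0$ a.e., dominated convergence gives $Z(0,B_1)\leq\eta|B_1|$. Thus $Z(0,B_1)=0$, and Markov's inequality finishes the proof.
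\end{proof}

\subsection{Realizing a Change of Coefficients by Oscillating Densities}\label{sec:laminate}

The following lemma changes the effective coefficients of~\eqref{eq:linear}, with either sign, while moving the measures arbitrarily little in the weak topology. A superscript $h$ marks the objects associated with the new pair.

\begin{lemma}\label{lem:laminate}
There are absolute constants $s_0,C>0$ with the following property. Let $(f,\phi)$ be admissible, let $0<s\leq s_0$, and let $\beta=\pm\eta^2$ with $\eta\in C_c^\infty(B_1)$ and $\alpha|\beta|\leq s^2$. For small $h>0$ there are admissible pairs $(f^h,\phi^h)$, equal to $(f,\phi)$ outside the support of $\beta$, such that:
\begin{enumerate}
\item[(a)] $f^h\rightharpoonup f$ weakly-$*$ in $L^\infty$ and $\nabla\phi^h-\nabla\phi\to0$ uniformly as $h\to0$;
\item[(b)] $|\log(f^h/f)|\leq Cs$ and $\exp(-Cs)A\leq A^h\leq\exp(Cs)A$;
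\item[(c)] $b^h[\kappa]\to b[\kappa+\beta]$ in $L^2(B_1)$ for every $\kappa\in C_c^\infty(B_1)$ with $\alpha|\kappa|\leq s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Angle brackets denote averages over $\theta\in[0,2\pi]$. Put
\[
a=\eta\sqrt\alpha,\qquad k(a)=\Big\langle\frac{\cos^2\theta}{1+a\cos\theta}\Big\rangle\geq\frac12,\qquad\tilde a=a\mp\frac a{k(a)} .
\]
Then $|a|\leq s$ and $|\tilde a|\leq3s$. Since $\langle\cos\theta/(1+a\cos\theta)\rangle=-ak(a)$, we have
\begin{equation}\label{eq:mean}
\frac1\alpha\Big\langle\frac{1+\tilde a\cos\theta}{1+a\cos\theta}-1\Big\rangle=\frac{(a-\tilde a)\,a\,k(a)}\alpha=\beta .
\end{equation}
Now set $\theta=x\cdot e/h$ and define
\[
f^h=f+\partial_e(haf\sin\theta),\qquad\phi^h=\phi-h^2\alpha^{-1}\tilde af\cos\theta .
\]
All $O(h)$ terms below are uniform and vanish outside the support of $\beta$. We have $\int f^h=1$ and
\[
f^h=f(1+a\cos\theta)+O(h),\qquad A^h=\frac{A+\alpha^{-1}\tilde a\cos\theta\;e\otimes e}{1+a\cos\theta}+O(h).
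\]
This gives admissibility, (a) and (b).

For (c), write $V=V[\kappa+\beta]$, $b=V\cdot e$ and $v=\alpha^{-1}A^{-1}e$, so that $(V-bv)\cdot e=0$. Put $Y=ha\sin\theta\,(V-bv)$. Then $\dv Y=O(h)$. The field
\[
\tilde V=V+haf\sin\theta\;e+\partial_eY-(\dv Y)\,e
\]
has divergence $f^h$ and belongs to $\mathcal V^h+\mathcal D$. Furthermore,
\[
\tilde V=bv+(1+a\cos\theta)(V-bv)+O(h),\qquad\tilde V\cdot e=b+O(h).
\]
Multiplying by $A^h$, we find
\[
A^h\tilde V=AV+\frac b\alpha\Big(\frac{1+\tilde a\cos\theta}{1+a\cos\theta}-1\Big)e+O(h).
\]
By~\eqref{eq:mean}, the middle term equals $(\beta b+\partial_\theta P(x,\theta))e$, where $P$ is smooth, periodic in $\theta$, and zero for $x$ outside the support of $\beta$. Therefore
\[
A^h_\kappa\tilde V=A_{\kappa+\beta}V+\nabla\big(hP(x,x\cdot e/h)\big)+O(h).
\]
The first two terms on the right are gradients. So $W=\tilde V-V^h[\kappa]\in\mathcal D$ satisfies $\int A^h_\kappa W\cdot W\leq O(h)\|W\|_{L^2}$. For small $s_0$ we have $A^h_\kappa\geq A/2\geq cI$. Hence $\|W\|_{L^2}=O(h)$, which proves (c).
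\end{proof}

\begin{remark}
To leading order, the source density does not oscillate if $a=0$, and the target density does not oscillate if $\tilde a=a$. In both cases the average in~\eqref{eq:mean} vanishes. The construction therefore needs both densities to be rough, in agreement with Theorem~\ref{thm:exact}.
\end{remark}

\subsection{The Counterexample}\label{sec:counter}

For a given problem, we write $Q_R:=|T_{\mu;R}-T_\mu|/\eps(R)$. We first record that a fixed cutoff radius does not detect sufficiently fine oscillations.

\begin{lemma}\label{lem:stable}
Let $(\mu^j,\nu^j)$ and $(\mu,\nu)$ satisfy Hypothesis~\ref{hyp:main} with the same $\Omega,m,M$, and suppose that $\mu^j\rightharpoonup\mu$ and $\nu^j\rightharpoonup\nu$. Then, for each fixed $R$ with $\nu(B_R)>0$, we have $Q_R^j\to Q_R$ in measure.
\end{lemma}

\begin{proof}
By tightness and the first paragraph of the proof of Lemma~\ref{lem:apriori}, the potentials are locally equi-Lipschitz. Along any convergent subsequence, their gradients converge a.e.\ to the gradient of a convex function. This gradient pushes $\mu$ to $\nu$, because the source densities converge weakly-$*$ in $L^\infty$. It therefore equals $T_\mu$. The same argument applies to the cutoff problems, since $\nu(\partial B_R)=0$ gives $\nu_R^j\rightharpoonup\nu_R$ and $\eps^j(R)\to\eps(R)>0$.
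\end{proof}

\begin{proposition}\label{prop:round}
Let $(f,\phi)$ be admissible, let $\mathcal R\subset(0,\infty)$ be unbounded, and let $\delta>0$ and $N\geq1$. There are an admissible pair $(f',\phi')$ with $|\log(f'/f)|\leq\delta$ and $|\log(g'/g)|\leq\delta$, and a finite set $\mathcal R'\subset\mathcal R\cap[N,\infty)$, such that for the new pair
\begin{equation}\label{eq:round}
\Big|\Big\{x\in B_1:\max_{R\in\mathcal R'}Q_R(x)\leq N\Big\}\Big|<\frac1N .
\end{equation}
\end{proposition}

\begin{proof}
The smooth field $V[0]$ has positive divergence, so it is nonzero a.e. By Fubini's theorem, we can choose $e$ with $b[0]\neq0$ a.e. Let $A\geq c_0I$ with $c_0>0$, and fix $s>0$ small in terms of $n$ and $\delta$. Lemma~\ref{lem:amplify} gives an excursion $\kappa_0,\dots,\kappa_J$ such that the sets
\[
G_j=\{|b[\kappa_j]|>2N/c_0\}
\]
cover $B_1$ up to measure less than $1/(2N)$. Put $\eta=1/(2N(J+1))$. Choose $\eta'>0$ so that, for every $j$, any function within distance $\eta'$ of $b[\kappa_j]$ in $L^2$ has modulus greater than $2N/c_0$ on $G_j$, outside a set of measure less than $\eta$.

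We construct admissible pairs $(f_j,\phi_j)$ and radii $R_j\in\mathcal R\cap[N,\infty)$ for $j=0,\dots,J$, starting from $(f_0,\phi_0)=(f,\phi)$. With a subscript $j$ marking the objects of the $j$th pair, we require
\begin{align}
\|b_j[\kappa_i-\kappa_j]-b[\kappa_i]\|_{L^2}&\leq j\eta'/(J+1)&&\text{for }i\geq j,\label{eq:future}\\
|G_i\cap\{Q_{R_i}\leq N\}|&<\eta&&\text{for }i\leq j,\label{eq:past}
\end{align}
where $Q_{R_i}$ is computed for the $j$th pair.

For $j\geq1$, we obtain $(f_j,\phi_j)$ by applying Lemma~\ref{lem:laminate} to $(f_{j-1},\phi_{j-1})$ with $\beta=\kappa_j-\kappa_{j-1}$ and with $2s$ in place of $s$. Each point is modified at most twice, so inductively
\begin{equation}\label{eq:twice}
|\log(f_j/f)|\leq4Cs,\qquad\exp(-4Cs)A\leq A_j\leq\exp(4Cs)A .
\end{equation}
For small $s$ this gives $A_j\geq A/2$ and $\alpha_j\leq2\alpha$, so the size restrictions of that lemma hold at each step. By its part (c), Condition~\eqref{eq:future} holds if the parameter $h$ is small enough. By its part (a), both measures converge weakly as $h\to0$. Lemma~\ref{lem:stable} then shows that the strict inequalities~\eqref{eq:past} for $i<j$ persist for small $h$.

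Once the $j$th pair is fixed, \eqref{eq:future} with $i=j$ gives
\[
|A_jV_j[0]|\geq\tfrac12c_0\,|b_j[0]|>N
\]
on $G_j$, outside a set of measure less than $\eta$. By Lemma~\ref{lem:response}, every sufficiently large $R_j\in\mathcal R$ satisfies~\eqref{eq:past} for $i=j$. This also applies to $j=0$, and the induction is complete.

Take $(f',\phi')=(f_J,\phi_J)$ and $\mathcal R'=\{R_0,\dots,R_J\}$. Then~\eqref{eq:past} gives~\eqref{eq:round}, and~\eqref{eq:twice} gives the bound on $f'/f$. Since $g(\nabla\phi)=f^{1-n}/\det A$, it also gives $|\log(g'(\nabla\phi')/g(\nabla\phi))|\leq C_ns$. The maps $\nabla\phi'$ and $\nabla\phi$ agree outside a compact set determined by the excursion. By taking every $h$ small we make them so close that $|\log(g(\nabla\phi')/g(\nabla\phi))|\leq s$. Hence $|\log(g'/g)|\leq(C_n+1)s\leq\delta$.
\end{proof}

\begin{theorem}\label{thm:counter}
Let $n\geq2$, $\delta>0$, and let $R_k\to\infty$ be any sequence. There are continuous probability densities $f_\mu$ on $\overline B_1$ and $f_\nu$ on $\R^n$ with
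\[
e^{-\delta}\leq|B_1|\,f_\mu\leq e^\delta,\qquad e^{-\delta}\leq f_\nu/\gamma\leq e^\delta,
\]
such that
\[
\limsup_{k\to\infty}\frac{|T_{\mu;R_k}(x)-T_\mu(x)|}{1-\nu(B_{R_k})}=+\infty\qquad\text{for a.e. }x\in B_1 .
\]
\end{theorem}

\begin{proof}
Starting from $(f_\rad,\phi_\rad)$, we apply Proposition~\ref{prop:round} repeatedly with $\mathcal R=\{R_k\}$. In round $p\geq1$ we take $N=2^p$ and a tolerance $\delta_p\leq2^{-p}\delta$. By Lemma~\ref{lem:stable}, there is $d_p>0$ such that the inequality~\eqref{eq:round} obtained in round $p$ remains true for all probability densities whose logarithms are uniformly within $d_p$ of those produced in that round. We also require $\delta_{p'}\leq2^{p-p'}d_p$ for all $p'>p$.

The functions $\log f$ and $\log(g/\gamma)$ converge uniformly along the rounds. The limits define continuous probability densities with the stated bounds, and they satisfy~\eqref{eq:round} for every round. By the Borel--Cantelli lemma, for a.e.\ $x$ and all large $p$ there is an $R_k\geq2^p$ with $Q_{R_k}(x)>2^p$.
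\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied the almost-everywhere error of the cutoff approximation for the quadratic cost under Hypothesis~\ref{hyp:main}. When one density is locally Lipschitz, the discarded mass $1-\nu(B_R)$ is the exact order of the error for both the forward and the inverse map. The radial rate of~\cite{Tur} therefore needs no symmetry in that case, and it cannot be improved. The same rate can fail at almost every point when the densities are only continuous, even if they are arbitrarily close in ratio to a smooth radial pair with Gaussian tails. The loss is at most $\log^{2+\eta}(1/\eps(R))$ for every $\eta>0$.

We have not determined the largest possible loss between these two bounds, nor whether H\"older continuity of one density suffices in Theorem~\ref{thm:exact}. The constants $C(x)$ in that theorem come from a compactness argument and are not explicit.

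\end{document}
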